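# Responsibility Guarantees for Nonrecursive Stratified Datalog

Claude

*Autonomous unpublished manuscript*

## Abstract

A fact can be an actual cause of a Datalog answer and still have negligible responsibility, because many other facts must change before it becomes pivotal. We show that nonrecursive programs cannot avoid such remote causes, and we determine how far additional strata of negation help. The *guarantee* of an instance is the least responsibility of any cause at any state, under insertions and deletions. Consider a fixed safe nonrecursive program with $s$ strata, an answer that depends on $n$ mutable facts, and a database of size polynomial in $n$. The best achievable guarantee is polynomially small for $s=1$, is $\Theta(1/\log n)$ for $s=2$, and is
$$(s-2+o(1))\,\frac{\log\log n}{\log n}\qquad\text{for every fixed } s\ge3.$$
For each $s\ge2$, one program attains this value with instances in which every mutable fact is a cause at every state. These results follow from bounds for databases of arbitrary size. We also show that the restriction to nonrecursive programs and the requirement that a contingency preserve the outcome are both needed.

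## 1 Introduction

Responsibility ranks the facts behind a rule-based decision. A fact has responsibility $1/(k+1)$ if $k$ is the fewest other changes that keep the decision and make the fact pivotal. Thapa and Staab (2026b) develop this notion for stratified Datalog under insertions and deletions. They exhibit a nonrecursive program with causes of arbitrarily small responsibility, although a single change reverses its answer. We ask whether such remote causes are a defect of particular programs. Can rules that depend on many facts be designed so that every cause, at every input, has substantial responsibility?

The following program shows what a designer can achieve:
$$
\begin{aligned}
\mathsf{wrong}(y)&\leftarrow \mathsf{needs}(y,x),\neg\mathsf{on}(x),\\
\mathsf{wrong}(y)&\leftarrow \mathsf{forbids}(y,x),\mathsf{on}(x),\\
\mathsf{approve}&\leftarrow \mathsf{valid}(y),\neg\mathsf{wrong}(y).
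\end{aligned}\tag{$\star$}
$$
There are $r$ switches $x$ and $2^r$ records $y$. The fixed relations $\mathsf{needs}$ and $\mathsf{forbids}$ associate each record with its own setting of the switches. The $n=2^r+r$ facts $\mathsf{on}(x)$ and $\mathsf{valid}(y)$ are mutable. Approval holds exactly when the selected record is valid.

At the empty state, approval fails. The absence of $\mathsf{valid}(y)$ is a cause for each $y$, and its minimum contingency sets the switches to select $y$. For one record this takes $r$ insertions. No cause at any state needs more, so the instance guarantees responsibility $1/(r+1)$, which is about $1/\log n$.

A better encoding of the selection improves the guarantee. Give three switches the indices $01,10,11$, and select one of four records by the sum in $\mathbb F_2^2$ of the indices that are on. One change now reaches any record. Longer codes save more, but the program must decode them. We show that the number of strata determines the possible saving.

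For a fixed nonrecursive program and databases of size polynomial in the number $n$ of relevant facts, the best guarantees are as follows.

| Strata | Best guarantee |
|---|---|
| $s=1$, response a DNF of width $w$ | $\Theta(n^{-1/w})$ |
| $s=2$ | $\Theta(1/\log n)$ |
| $s\ge3$ | $\bigl((s-2)\log\log n+O(\log\log\log n)\bigr)/\log n$ |

Thus $(\star)$ is optimal for two strata up to a constant factor. Each further stratum adds asymptotically $\log\log n/\log n$ to the guarantee.

The paper makes three contributions. (i) Section 4 bounds the expected number of facts with responsibility at least $1/K$ at a random state, for every nonrecursive program and every database size $N$. (ii) Section 5 constructs instances that match this bound up to a factor $O(\log\log N)$ in the base of the $K$-th power, for $K$ up to a small multiple of $\log N/\log\log N$. (iii) Section 6 derives the table and shows why its assumptions are needed. The appendix contains the complete proofs.

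## 2 Related Work

Responsibility is due to Chockler and Halpern (2004). Chockler, Halpern, and Kupferman (2008) study it for Boolean circuits, and Meliou et al. (2010) for query answers. Recent work treats positive recursion (Thapa and Staab 2026a), stratified negation (Thapa and Staab 2026b), undefined answers (Thapa 2026), and support-based measures for queries with negation (Bienvenu, Figueira, and Lafourcade 2026). These papers characterize responsibility or study its computation. The closest result is Theorem 2 of Thapa and Staab (2026b), which produces remote causes for one program. Our impossibility results apply to every nonrecursive program. We know of no earlier determination of the best guarantee.

Nonrecursive programs ground to bounded-depth formulas, whose expressive hierarchy is classical (Sipser 1983). Bounds on their average sensitivity (Linial, Mansour, and Nisan 1993; Boppana 1997) count counterfactual causes, and the case $K=1$ of Theorem 1 is essentially Boppana's bound. Strong control of these formulas under random restrictions is given by criticality (Rossman 2019; Harsha, Molli, and Shankar 2023). In our setting the criticality can be of order $(\log N)^{s-1}$, and a direct application charges that factor for every change. This gives the coefficient $s-1$ where the correct one is $s-2$, and it loses a factor $\log\log n$ for two strata.

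To obtain the correct coefficient, we stop applying Håstad's (1986) switching lemma one layer early. We treat the last layer by the encoding argument of Lovett, Wu, and Zhang (2020). Their bound $(4/(1-\alpha))^W$ on the number of useful terms is too large for our purpose. Weighting their encoding gives the bound $e^{O(\alpha W)}$ on relevant atoms that we need.

Our constructions use the standard small-depth formulas for parity and the fact that one bit change produces any Hamming syndrome (Cohen et al. 1997). For one stratum we simplify a DNF by sunflowers (Erdős and Rado 1960), as is done in DNF sparsification (Gopalan, Meka, and Reingold 2013).

## 3 Datalog and Interventions

All programs are safe and stratified and have their perfect-model semantics (Abiteboul, Hull, and Vianu 1995). A program *has $s$ strata* if it has a stratification with the extensional predicates at level $0$ and the intensional predicates at levels in $\{1,\dots,s\}$. With one stratum, only extensional atoms may be negated. Program $(\star)$ has two strata. Logarithms have base $2$.

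We use the framework of Thapa and Staab (2026b), but let the observed state vary.

**Definition 1.** An *instance* $I=(\Pi,D^{\mathsf x},\mathcal U,A)$ consists of a program $\Pi$, a finite exogenous database $D^{\mathsf x}$, a finite set $\mathcal U$ of mutable ground extensional atoms disjoint from $D^{\mathsf x}$, and a ground intensional goal $A$. Its *size* is $2+|D^{\mathsf x}|+|\mathcal U|$. A *state* is a set $F\subseteq\mathcal U$. The *response* $\mathsf{ans}(F)$ is $1$ if $A$ belongs to the perfect model of $\Pi\cup D^{\mathsf x}\cup F$, and $0$ otherwise.

Toggling the atoms of $J$ in $F$ gives the symmetric difference $F\triangle J$. We abbreviate $F\triangle\{\tau\}$ to $F\triangle\tau$. An atom $\tau$ is *relevant* if $\mathsf{ans}(F)\ne\mathsf{ans}(F\triangle\tau)$ for some $F$. We write $n$ for the number of relevant atoms and assume $n\ge1$.

**Definition 2.** Let $E$ be a state with outcome $b=\mathsf{ans}(E)$. A *contingency* for $\tau$ at $E$ is a set $\Gamma\subseteq\mathcal U\setminus\{\tau\}$ with
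$$\mathsf{ans}(E\triangle\Gamma)=b\quad\text{and}\quad\mathsf{ans}(E\triangle\Gamma\triangle\tau)=1-b.$$
If one exists, $\tau$ is a *cause* at $E$. Its *responsibility* is then $\mathsf{Resp}_E(\tau)=1/(\kappa_E(\tau)+1)$, where $\kappa_E(\tau)$ is the minimum contingency size. Other atoms have responsibility $0$. The *robustness radius* at $E$ is the fewest toggles that reverse the outcome.

**Definition 3.** The *guarantee* of $I$ is
$$\mathsf{Guar}(I)=\min\{\mathsf{Resp}_E(\tau)\mid E\subseteq\mathcal U,\ \tau\text{ is a cause at }E\}.$$

Only causes enter the minimum. An instance is therefore not penalized for irrelevant atoms, or for states at which a relevant atom fails to be a cause.

## 4 Remote Causes

We first remove the dependence on the observed outcome. For an integer $K\ge1$, let
$$\mathsf{Near}_K(E)=\{\tau\mid \exists\,\Gamma\subseteq\mathcal U\setminus\{\tau\}:\ |\Gamma|<K,\ \mathsf{ans}(E\triangle\Gamma)\ne\mathsf{ans}(E\triangle\Gamma\triangle\tau)\}.$$
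This set contains every atom with responsibility at least $1/K$ at $E$.

**Lemma 1.** *For every state $E$, each relevant atom $\tau$ is a cause at $E$ or at $E\triangle\tau$. If $\mathsf{Guar}(I)\ge1/K$, then $|\mathsf{Near}_K(E)|=n$ for every $E$.*

It therefore suffices to show that $\mathsf{Near}_K(E)$ is small for a random $E$.

**Theorem 1.** *Let $\Pi$ be a nonrecursive program with $s\ge2$ strata. There is a constant $C$, depending only on $\Pi$ and $s$, such that for every instance of size at most $N$, every $K\ge1$, and a uniformly random state $E$,*
$$\mathbb E\,|\mathsf{Near}_K(E)|\le\left(C(\log N)^{s-2}\Bigl(1+\frac{\log N}{K}\Bigr)\right)^{K}.\tag{1}$$
*In particular, $n$ is at most the right side of (1) whenever $\mathsf{Guar}(I)\ge1/K$.*

The bound treats the top stratum differently from the others. Each intermediate stratum contributes a factor $\log N$ per toggle. The top stratum contributes only $1+(\log N)/K$, which becomes negligible when $K$ approaches $\log N$.

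The proof uses random restrictions. Under the distribution $\mathcal R_q$, each atom independently remains free with probability $q$, and is otherwise fixed to be present or absent with equal probability. Let $\mathsf{rel}(f|_\sigma)$ be the number of atoms on which $f$ depends after the restriction $\sigma$. The switching lemma reduces the response to a DNF of width $O(\log N)$, that is, one with $O(\log N)$ literals per term. The next estimate handles that DNF.

**Proposition 1.** *If $f$ is a DNF of width at most $W$, with any number of terms, and $0<\alpha\le1/2$, then*
$$\mathbb E_{\sigma\sim\mathcal R_\alpha}\,\mathsf{rel}(f|_\sigma)\le e^{8\alpha W}.$$

We apply it with $\alpha$ of order $K/(K+W)$. The restricted function may then still depend on $e^{O(K)}$ atoms, but this costs only a constant factor per toggle.

## 5 Hamming Selectors

For $s\ge2$, let $\Pi_s$ be the program
$$
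\begin{aligned}
\mathsf{Val}_1(u)&\leftarrow\mathsf{Pos}(u,x),\mathsf T(x),\\
\mathsf{Val}_1(u)&\leftarrow\mathsf{Neg}(u,x),\neg\mathsf T(x),\\
\mathsf{Val}_i(u)&\leftarrow\mathsf{Wire}_i(u,v),\neg\mathsf{Val}_{i-1}(v)\qquad(2\le i\le s).
\end{aligned}\tag{2}
$$
It is safe and nonrecursive and has $s$ strata. With mutable $\mathsf T$-facts, it evaluates a formula of $s$ alternating layers stored in the exogenous database.

We store the following response. There are $r\ge1$ *address blocks*, each with one atom for every nonzero vector of $\mathbb F_2^h$. The *syndrome* of a block at $F$ is the sum of the indices of its present atoms. Concatenate the $r$ syndromes and write the result as $(a(F),e(F))$, with $a(F)\in\mathbb F_2^{hr-1}$ and $e(F)\in\mathbb F_2$. Each address $a\in\mathbb F_2^{hr-1}$ has its own nonempty *data block* $Z_a$. Let
$$\mathsf{ans}(F)=e(F)+|F\cap Z_{a(F)}|\pmod 2.\tag{3}$$
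The bit $e$ allows a contingency to select a data block and preserve the outcome with the same toggles.

**Example 1.** Let $r=1$ and $h=2$, with address atoms $x_{01},x_{10},x_{11}$ and data blocks $Z_0,Z_1$. Take distinct $z,\tau\in Z_1$ and $E=\{z\}$, so the outcome is $0$. Inserting $x_{10}$ selects $Z_1$ but changes the outcome to $1$, so it is not a contingency. Inserting $x_{11}$ selects $Z_1$ and sets $e=1$. The outcome stays $0$, and $\tau$ is now pivotal. Hence $\mathsf{Resp}_E(\tau)=1/2$.

**Proposition 2.** *Fix $s\ge2$. Let $h,t,n\ge2$ and $m\ge1$ be integers with $2^{h+1}\le m\,t^{s-2}$, and put $K=\lceil(\log n)/h\rceil$. Then $\Pi_s$ has an instance with $n$ mutable atoms and size $2^{O(mhK+t)}$ such that, at every state, the robustness radius is $1$ and every mutable atom is a cause with responsibility at least $1/K$.*

Each block is cut into $m$ pieces. The top stratum guesses the syndromes and parities of the pieces, and the remaining strata verify the guess. Balancing the parameters nearly matches Theorem 1.

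**Theorem 2.** *Fix $s\ge2$. There is $c>0$ such that, for all sufficiently large $N$ and all integers $1\le K\le c\log N/\log\log N$, the program $\Pi_s$ has an instance of size at most $N$ with $\mathsf{Guar}(I)\ge1/K$ and*
$$n\ge\left(\frac{c\,(\log N)^{s-1}}{K\log\log N}\right)^{K}.$$

In this range, Theorem 1 gives $n\le(2C(\log N)^{s-1}/K)^K$. For fixed $s\ge2$ and fixed $K$, the largest number of relevant facts compatible with guarantee $1/K$ is therefore
$$(\log N)^{(s-1)K-o(1)}.$$

## 6 The Strata Hierarchy

We now suppose that the database has size polynomial in the number of relevant facts. Implicit constants may depend on the program, on $s$, and on the degree of the polynomial.

**Theorem 3.** *Fix $s\ge2$, and let $n$ be sufficiently large.*

1. *For every fixed nonrecursive program with $s$ strata and every fixed $d$, each instance with $n$ relevant atoms and size at most $n^d$ satisfies*
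$$\mathsf{Guar}(I)\le\begin{cases}O(1/\log n),&s=2,\\[4pt] \dfrac{(s-2)\log\log n+\log\log\log n+O(1)}{\log n},&s\ge3.\end{cases}$$

2. *The program $\Pi_s$ has an instance with $n$ mutable atoms and size $n^{O(1)}$ in which every mutable atom is a cause at every state, and*
$$\mathsf{Guar}(I)\ge\begin{cases}1/\lceil(\log n)/2\rceil,&s=2,\\[4pt] \dfrac{(s-2)\log\log n-O(1)}{\log n},&s\ge3.\end{cases}$$

The definition of the guarantee takes the worst cause at the worst state. Theorem 1 shows that remote causes are also typical.

**Corollary 1.** *In the setting of Theorem 3(1), let $s\ge3$ and fix $\varepsilon\in(0,1)$. At a uniformly random state, the expected number of causes is at least $n/2$. The expected number with responsibility at least*
$$\frac{(s-2)\log\log n}{(1-\varepsilon)\log n}$$
*is at most $n^{1-\varepsilon+o(1)}$.*

With one stratum the guarantee is polynomially small, whatever the size of the exogenous database.

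**Theorem 4.** *For every nonrecursive program with one stratum, there is $w$ such that the response of each instance is a DNF of width at most $w$. Every instance with such a response satisfies $\mathsf{Guar}(I)=O(n^{-1/w})$, with a constant depending only on $w$. For every $w$, a single positive rule has instances of width $w$ with arbitrarily large $n$ and $\mathsf{Guar}(I)=\Omega(n^{-1/w})$.*

We finish by showing that two assumptions cannot be dropped. The first is the absence of recursion.

**Example 2.** Store a path $a_0,\dots,a_n$ in $\mathsf{Next}$, and let $\mathsf T(a_1),\dots,\mathsf T(a_n)$ be mutable. With the exogenous fact $\mathsf{First}(a_0)$, use
$$
\begin{aligned}
\mathsf{Even}(x)&\leftarrow\mathsf{First}(x),\\
\mathsf{Even}(y)&\leftarrow\mathsf{Even}(x),\mathsf{Next}(x,y),\neg\mathsf T(y),&
\mathsf{Odd}(y)&\leftarrow\mathsf{Even}(x),\mathsf{Next}(x,y),\mathsf T(y),\\
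\mathsf{Odd}(y)&\leftarrow\mathsf{Odd}(x),\mathsf{Next}(x,y),\neg\mathsf T(y),&
\mathsf{Even}(y)&\leftarrow\mathsf{Odd}(x),\mathsf{Next}(x,y),\mathsf T(y).
\end{aligned}
$$
The goal $\mathsf{Odd}(a_n)$ computes parity. This recursive program has one stratum, linear-size instances, and guarantee $1$.

The second assumption is that a contingency preserves the outcome. Thapa and Staab (2026b, Eq. (14)) compare $\kappa_E(\tau)$ with a weaker quantity $\delta^{\mathrm{opp}}_E(\tau)$. It is the fewest toggles outside $\tau$ needed to meet the other literals of a prime implicant of the opposite outcome whose literal on $\tau$ is false at $E$. They give an instance with $\delta^{\mathrm{opp}}_E(\tau)=1$ and $\kappa_E(\tau)=2$. For this weaker quantity, remote causes can be avoided entirely.

**Proposition 3.** *One nonrecursive program with two strata has, for every $k\ge1$, an instance of size $O(k)$ with $2k+1$ relevant atoms such that $\delta^{\mathrm{opp}}_E(\tau)\le1$ for every state $E$ and every cause $\tau$ at $E$. Some cause at some state nevertheless has $\kappa_E(\tau)\ge k-1$.*

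## 7 Conclusion

We determined how much responsibility a fixed nonrecursive program can guarantee to its causes on databases of size polynomial in the number of relevant facts. The order is exact for one and two strata. For $s\ge3$ strata, the leading constant is exactly $s-2$. The optimal instances for $s\ge2$ have robustness radius one at every state, and their guarantee still tends to zero.

Three questions remain. The two bounds of Theorem 3 differ by $\log\log\log n+O(1)$ in the numerator when $s\ge3$. Our results optimize over programs with a given number of strata, and do not determine the best guarantee of each individual program. Finally, we do not know the best guarantee for blocked reachability, where every edge has its own mutable facts.

---

# Extended Proofs and Supplementary Results

## A Supplementary Results

Besides the Chernoff bound, we use two classical results.

**Switching lemma** (Håstad 1986). There is an absolute constant $\gamma\ge1$ such that, for every DNF or CNF $f$ of width at most $w$ and every $j\ge1$,
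$$\Pr_{\sigma\sim\mathcal R_p}[f|_\sigma\text{ has decision-tree depth at least }j]\le(\gamma pw)^j.$$

**Sunflower lemma** (Erdős and Rado 1960). A *sunflower* is a family of sets whose pairwise intersections all equal one set, its *core*. Its *petals* are its members with the core removed. More than $j!(\ell-1)^j$ distinct sets of size $j$ include a sunflower with $\ell$ members.

A *$j$-layer formula* has $j$ alternating layers of OR and AND gates of unbounded fan-in. Layers are numbered from the bottom. An empty OR is false and an empty AND is true. Unless stated otherwise, the leaves are literals on mutable atoms. The next two lemmas are standard, and Section C proves them in the form we use.

**Lemma 2.** *For every nonrecursive program with $s\ge1$ strata, there are constants $c,w\ge1$ with the following property. The response of each instance of size at most $N$ is computed by an $s$-layer formula with an OR on top and at most $N^c$ gates, whose leaves are Boolean functions of at most $w$ mutable atoms each.*

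**Lemma 3.** *Fix $j\ge0$, and let $t\ge2$. The condition that a given set of at most $t^j$ atoms has a prescribed parity is computed by a $(j+1)$-layer formula of size $2^{O(t)}$, with either type of gate on top.*

## B Extended Proofs of Main Results

### Proof of Lemma 1

Let $\tau$ be relevant. If $E$ and $E\triangle\tau$ have different outcomes, the empty set is a contingency for $\tau$ at $E$.

Otherwise both have the same outcome $b$. By relevance, there is $F$ with $\mathsf{ans}(F)=b$ and $\mathsf{ans}(F\triangle\tau)=1-b$. One state $E'\in\{E,E\triangle\tau\}$ agrees with $F$ on $\tau$. Then $E'\triangle F$ is a contingency for $\tau$ at $E'$. This proves the first claim.

Now assume $\mathsf{Guar}(I)\ge1/K$. At one of the states $E'\in\{E,E\triangle\tau\}$, the atom $\tau$ has a contingency $\Gamma$ with $|\Gamma|<K$. Since
$$\{E'\triangle\Gamma,\ E'\triangle\Gamma\triangle\tau\}=\{E\triangle\Gamma,\ E\triangle\Gamma\triangle\tau\},$$
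we have $\tau\in\mathsf{Near}_K(E)$. Conversely, every member of $\mathsf{Near}_K(E)$ is relevant. ∎

### Proof of Proposition 1

Order the terms of $f$. For a restriction $\sigma'$, let $T(\sigma')$ be the first term all of whose literals are made true by $\sigma'$, if there is one.

*Encoding.* Suppose $f|_\sigma$ depends on $\tau$. Choose a state $F$ extending $\sigma$ with $f(F)=1$ and $f(F\triangle\tau)=0$. Let $T$ be the first term satisfied by $F$. It mentions $\tau$, since otherwise $F\triangle\tau$ would satisfy it too.

Let $J$ be the set of atoms of $T$ that are free under $\sigma$, so that $\tau\in J$. Obtain $\sigma'$ from $\sigma$ by fixing the atoms of $J$ as in $F$. Then $\sigma'$ makes $T$ true. It makes no earlier term true, because $F$ extends $\sigma'$. Hence $T(\sigma')=T$.

The map $(\sigma,\tau)\mapsto(\sigma',J,\tau)$ is injective, because freeing $J$ in $\sigma'$ recovers $\sigma$.

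*Weights.* Put $\beta=2\alpha/(1-\alpha)\le4\alpha$. Under $\mathcal R_\alpha$, we have $\Pr[\sigma]=\beta^{|J|}\Pr[\sigma']$. For a given $\sigma'$, the set $J$ is a subset of the at most $W$ atoms of $T(\sigma')$, and $\tau$ is one of its members. Therefore
$$\mathbb E\,\mathsf{rel}(f|_\sigma)\le\sum_{\sigma'}\Pr[\sigma']\sum_{j=0}^W\binom Wj j\beta^j=W\beta(1+\beta)^{W-1}\le e^{2\beta W}\le e^{8\alpha W}.\qquad∎$$

### Proof of Theorem 1

*From contingencies to restrictions.* Sample $\sigma\sim\mathcal R_q$ as follows. Choose a uniform state $E$. Independently, declare each atom free with probability $q$, and fix the other atoms as in $E$.

Suppose $\Gamma$ witnesses $\tau\in\mathsf{Near}_K(E)$. Given $E$, all atoms of $\Gamma\cup\{\tau\}$ are free with probability at least $q^K$. In that event $\mathsf{ans}|_\sigma$ depends on $\tau$. Summing over $\tau$ and averaging over $E$ gives
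$$\mathbb E\,|\mathsf{Near}_K(E)|\le q^{-K}\,\mathbb E_{\sigma\sim\mathcal R_q}\mathsf{rel}(\mathsf{ans}|_\sigma).\tag{4}$$

*The lower layers.* Take the formula and constants $c,w$ of Lemma 2. Put
$$W=\lceil(c+1)\log N\rceil,\qquad p_1=\frac1{2\gamma w},\qquad p_2=\dots=p_{s-1}=\frac1{2\gamma W}.$$
For $i=1,\dots,s-1$, apply an independent restriction from $\mathcal R_{p_i}$ to the atoms that are still free. Stage $i$ *succeeds* if afterwards every gate of layer $i$ has a decision tree of depth at most $W$.

Every gate of layer $1$ is a DNF or CNF of width at most $w$. If $i\ge2$ and stage $i-1$ succeeds, every gate of layer $i$ is a DNF or CNF of width at most $W$. By the switching lemma, each gate therefore fails at its stage with probability at most $2^{-W}$, given that the earlier stages succeeded. Some stage fails with probability at most $N^c2^{-W}\le1/N$.

*The top layer.* If all stages succeed, the top gate is an OR of decision trees of depth at most $W$. It is thus a DNF of width at most $W$. Apply a last independent restriction from $\mathcal R_\alpha$, where
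$$\alpha=\frac{K}{2(K+W)}.$$
We have $\alpha\le1/2$ and $\alpha W\le K/2$. By Proposition 1, the expected number of remaining relevant atoms is at most $e^{4K}$. If a stage fails, that number is at most $N$.

The composed restriction has distribution $\mathcal R_q$ with $q=p_1\cdots p_{s-1}\alpha$. Hence
$$\mathbb E\,\mathsf{rel}(\mathsf{ans}|_\sigma)\le e^{4K}+1\le(e^4+1)^K,\qquad \frac1q=4\gamma w\,(2\gamma W)^{s-2}\Bigl(1+\frac WK\Bigr).$$
Since $W\le(c+2)\log N$, substitution in (4) proves (1). The last assertion follows from Lemma 1. ∎

### Proof of Proposition 2

*Choice of blocks.* If $n\le2^{h+1}$, use one data block of $n$ atoms, no address blocks, and the parity of the state as the response. In this case put $r=0$. Every atom then has the empty contingency at every state.

Otherwise put $r=K-1\ge1$, so that $2^{hr}<n\le2^{h(r+1)}$. The address blocks contain fewer than $r2^h$ atoms, and $r2^h\le n/2$. For $r=1$ this inequality follows from $n>2^{h+1}$. For $r\ge2$ it follows from $2r\le4^{r-1}\le2^{h(r-1)}$.

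The number of remaining atoms thus lies between $2^{hr-1}$ and $2^{hr-1}\cdot2^{h+1}$. Distribute them among the $2^{hr-1}$ data blocks so that each receives between $1$ and $2^{h+1}$ atoms. Use response (3).

*Contingencies for $r\ge1$.* Let $E$ have outcome $b$. A syndrome can be changed by any nonzero vector by toggling the atom with that index. Hence at most $r$ toggles of address atoms produce any prescribed pair $(a,e)$.

Let $\tau\in Z_a$. Choose $e$ with $e+|E\cap Z_a|\equiv b\pmod 2$, and produce $(a,e)$. The outcome is still $b$, and toggling $\tau$ reverses it. Thus $\kappa_E(\tau)\le r$.

Let $\tau$ be an address atom. If toggling it reverses the outcome, then $\kappa_E(\tau)=0$. Otherwise $a'=a(E\triangle\tau)$ differs from $a(E)$, since a change of $e$ alone would reverse the outcome. Take $z\in Z_{a'}$. Toggling $z$ preserves the outcome at $E$ and reverses the outcome at $E\triangle\tau$. Hence $\{z\}$ is a contingency, and $\kappa_E(\tau)\le1\le r$.

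Every responsibility is therefore at least $1/K$. In both constructions, toggling an atom of the selected data block reverses the outcome, so the robustness radius is $1$.

*The formula.* Every block has at most $2^{h+1}\le m\,t^{s-2}$ atoms. Cut each into $m$ possibly empty pieces of at most $t^{s-2}$ atoms. A *guess* specifies the syndrome of every piece of every address block. These values determine an address, and the guess also specifies the parities of the $m$ pieces of the data block at that address.

A guess consists of $m(hr+1)\le mhK$ bits and determines the outcome. Exactly one guess is correct at each state. Each bit of a guess prescribes the parity of a set of at most $t^{s-2}$ atoms. By Lemma 3, that condition has an $(s-1)$-layer formula of size $2^{O(t)}$ with an AND on top. Merging the top gates gives an $(s-1)$-layer formula for the correctness of the guess.

The OR over all guesses with outcome $1$ is an $s$-layer formula for the response. Its size is at most
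$$2^{mhK}\cdot mhK\cdot2^{O(t)}=2^{O(mhK+t)}.$$

*The database.* Name the mutable atoms $\mathsf T(x)$, and use one constant for each gate. Store the wires from layer $i$ to layer $i-1$ in $\mathsf{Wire}_i$. For an OR gate of layer $1$, store its literals in $\mathsf{Pos}$ and $\mathsf{Neg}$ according to their signs. For an AND gate of layer $1$, store the complementary literals.

By De Morgan's laws and induction on $i$, the atom $\mathsf{Val}_i(u)$ has the value of $u$ when $u$ is an OR gate, and the opposite value when $u$ is an AND gate. The goal $\mathsf{Val}_s(u_0)$, for the top gate $u_0$, therefore has the required response. Since $n\le2^{hK}$, the instance has size $2^{O(mhK+t)}$. ∎

### Proof of Theorem 2

For a constant $\eta\in(0,1)$ to be chosen, put $c=(\eta/2)^{s-1}/4\le\eta/8$ and
$$t=\lfloor\eta\log N\rfloor,\qquad m=\left\lfloor\frac{\eta\log N}{K\log\log N}\right\rfloor,\qquad h=\lfloor\log(m\,t^{s-2})\rfloor-1,\qquad n=2^{hK}.$$
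The assumption on $K$ gives $m\ge8$. For large $N$, we have $t\ge2$ and $2\le h\le(s-1)\log\log N$. Also $2^{h+1}\le m\,t^{s-2}$, so Proposition 2 applies and gives guarantee at least $1/K$.

Since $mhK+t\le s\eta\log N$, the size is at most $N$ when $\eta$ is small enough in terms of $s$. Finally, rounding down loses at most a factor $2$ in each of $m$ and $t$, so
$$2^h\ge\frac{m\,t^{s-2}}4\ge\frac{c\,(\log N)^{s-1}}{K\log\log N}.\qquad∎$$

### Proof of Theorem 3

*Item 1.* Let $K=1/\mathsf{Guar}(I)$, which is an integer, and put $y=(\log n)/K$. Apply Theorem 1 with $N=n^d$, take logarithms, and divide by $K$. This gives
$$y\le(s-2)\log\log n+\log(1+dy)+O(1).\tag{5}$$
Since $\log(1+dy)\le y/2+O(1)$, we obtain $y\le2(s-2)\log\log n+O(1)$.

For $s=2$, this says $y=O(1)$. For $s\ge3$, it gives $\log(1+dy)\le\log\log\log n+O(1)$, which we substitute in (5). Both bounds follow from $\mathsf{Guar}(I)=y/\log n$.

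*Item 2.* For $s=2$, apply Proposition 2 with $h=t=2$ and $m=8$. Then $K=\lceil(\log n)/2\rceil$, and the size is $2^{O(K)}=n^{O(1)}$.

For $s\ge3$, apply it with
$$m=1,\qquad t=\lceil\log n\rceil,\qquad h=\lfloor(s-2)\log t\rfloor-1.$$
Then $hK\le\log n+h$, so the size is again $n^{O(1)}$. The guarantee is at least
$$\frac1K\ge\frac h{\log n+h}\ge\frac{h-h^2/\log n}{\log n}\ge\frac{(s-2)\log\log n-O(1)}{\log n}.\qquad∎$$

### Proof of Corollary 1

By Lemma 1, each relevant atom $\tau$ is a cause in at least one state of every pair $\{E,E\triangle\tau\}$. The expected number of causes is therefore at least $n/2$.

Put
$$K=\left\lfloor\frac{(1-\varepsilon)\log n}{(s-2)\log\log n}\right\rfloor.$$
Positive responsibilities are reciprocals of integers, so every atom meeting the stated threshold belongs to $\mathsf{Near}_K(E)$. With $N=n^d$, we have $(\log N)/K=O(\log\log n)$. The logarithm of the right side of (1) is thus at most
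$$K\bigl((s-2)\log\log n+O(\log\log\log n)\bigr)\le(1-\varepsilon+o(1))\log n.\qquad∎$$

### Proof of Theorem 4

The first assertion is Lemma 2 with $s=1$.

*Upper bound.* Let $K=1/\mathsf{Guar}(I)$. Fix the irrelevant atoms to be absent. The response is then a DNF on $n$ atoms with at most $M=(2n+1)^w$ distinct terms, which we regard as sets of literals. Put
$$\ell=2^{w+3}\lceil K+1+\ln M\rceil.$$

Suppose the current DNF contains a sunflower of $(w+1)\ell$ terms. Each literal occurs in at most one petal, so each petal shares an atom with at most $w$ other petals. We can therefore choose $\ell$ members whose petals use pairwise disjoint atoms. Replace these $\ell$ terms by the core, and repeat.

Each replacement reduces the number of terms and keeps the width at most $w$. The process stops after fewer than $M$ steps. By the sunflower lemma, the final DNF $f$ has $O(\ell^w)$ terms and mentions $O(\ell^w)$ atoms.

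Consider one replacement and a uniformly random state. Its $\ell$ petals are satisfied independently, each with probability at least $2^{-w}$. The mean number satisfied is $\mu\ge8(K+1+\ln M)$. By the Chernoff bound, the probability that at most $K$ are satisfied is at most $e^{-\mu/8}<1/M$. Hence some state $E$ satisfies more than $K$ petals in every replacement.

After at most $K$ toggles of $E$, some petal of each replacement remains satisfied. On such states, the disjunction of the replaced terms equals their core. Thus $f$ agrees with the response on all states within distance $K$ of $E$. Every atom of $\mathsf{Near}_K(E)$ must therefore occur in $f$.

Lemma 1 now gives $n=O((K+\log n)^w)$. Since $K\ge1$, this implies $K=\Omega(n^{1/w})$.

*Tightness.* Use the rule
$$\mathsf{Goal}\leftarrow\mathsf{Branch}(x_1,\dots,x_w),\mathsf T(x_1),\dots,\mathsf T(x_w).$$
Take a complete $\Delta$-ary tree of depth $w$. Let $\mathsf T(x)$ be mutable for each nonroot node $x$, and let $\mathsf{Branch}$ list the root-to-leaf paths without the root. All these atoms are relevant, so $n\ge\Delta^w$.

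The response is monotone. A cause $\tau$ at $E$ is therefore present when the outcome is $1$ and absent when it is $0$. Choose a branch through $\tau$. Insert its other atoms, and delete the atoms of all siblings of its nodes. This takes fewer than $w\Delta$ toggles and makes the response equal to the truth value of $\tau$. These toggles form a contingency, so
$$\mathsf{Guar}(I)\ge\frac1{w\Delta}\ge\frac{n^{-1/w}}w.\qquad∎$$

### Proof of Proposition 3

Use the program
$$
\begin{aligned}
\mathsf{Missing}&\leftarrow\mathsf{Item}(x),\neg\mathsf{Sel}(x),\\
\mathsf{Goal}&\leftarrow\neg\mathsf{Missing},\\
\mathsf{Goal}&\leftarrow\mathsf{Gate},\mathsf{Item}(x),\mathsf{Sel}(x).
\end{aligned}
$$
There are $2k$ exogenous items. The mutable atoms are $g=\mathsf{Gate}$ and their selections $z_1,\dots,z_{2k}$. The response is $\bigvee_i z_i$ when $g$ is present and $\bigwedge_i z_i$ when $g$ is absent. It is monotone and depends on all $2k+1$ atoms.

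For each $i$, the term $g\wedge z_i$ is a prime implicant of outcome $1$, and $\neg g\wedge\neg z_i$ is a prime implicant of outcome $0$. By monotonicity, a cause of outcome $1$ is present and a cause of outcome $0$ is absent. In either case, one of these two-literal implicants has the opposite outcome and contains the literal on the cause that is false at $E$. Hence $\delta^{\mathrm{opp}}_E(\tau)\le1$.

Now take $E=\{g,z_1,\dots,z_k\}$. The atom $z_1$ is a cause, with contingency $\{z_2,\dots,z_k\}$. It is pivotal only when the other selections are all absent or all present. Every contingency therefore has at least $k-1$ members. ∎

## C Proofs of Supplementary Results

### Proof of Lemma 2

Let $\Sigma_i$ be the class of first-order formulas with equality that are equivalent to a prenex formula with $i$ alternating, possibly empty, quantifier blocks, the first existential. For $i\ge1$, this class is closed under conjunction, disjunction, and existential quantification. It contains the quantifier-free formulas, the formulas of $\Sigma_{i-1}$, and their negations.

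We show that each predicate of level $i\ge1$ has a $\Sigma_i$ definition over the extensional predicates. Proceed along the dependency order, which is acyclic because the program is nonrecursive. The predicate is a finite disjunction of existentially quantified rule bodies, with equalities for the head arguments. A body literal is extensional, or positive of level at most $i$, or negated of level below $i$. Each belongs to $\Sigma_i$, so the predicate does too.

Evaluate the prenex definition of the goal over the active domain, adding a fresh constant if that domain is empty. The domain has $O(N)$ elements. The $s$ quantifier blocks become $s$ alternating layers with $N^{O(1)}$ gates and an OR on top. Each leaf is a ground instance of one fixed quantifier-free formula, so it reads a bounded number of mutable atoms. There are finitely many possible goal predicates, so the constants depend only on the program and $s$. ∎

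### Proof of Lemma 3

For $j=0$, the condition is a literal or a constant. It has a one-layer formula of bounded size with either gate on top.

For $j\ge1$, split the atoms into $t$ groups of size at most $t^{j-1}$. For each vector of group parities with the required sum, take the conjunction of the $j$-layer formulas that check these parities, choosing those with an AND on top. Merging the top gates keeps $j$ layers. The disjunction over these vectors has $j+1$ layers and an OR on top.

Negating the formula for the opposite parity gives one with an AND on top. The sizes satisfy $S_j\le1+2^t(1+tS_{j-1})$, so $S_j=2^{O(t)}$ for fixed $j$. ∎
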